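# Learning Rate Annealing Can Make an Inconsistent Convex Learner Bayes-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakkiran (2020) gave a linear regression problem in which annealing the learning rate halves the test loss at a fixed train loss. That advantage disappears when training is run to completion. We show that in a convex problem, the schedule can decide whether learning succeeds at all.

We train an overparameterized linear classifier by gradient descent on the unregularized squared hinge loss. The inputs are whitened, and the labels come from a halfspace with random classification noise. One cyclic annealing schedule, depending only on the sample size, drives the train loss to zero and attains asymptotically Bayes-optimal test error. It does so for every noise rate in $(0,1/2)$ and every input distribution with a density and a finite fourth moment. With small learning rates, the test error can be arbitrarily close to the worst possible at every stopping time.

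## 1 Introduction

Two runs of a neural network that differ only in their learning rate schedule can fit the train set equally well and have very different test errors. Li et al. (2019) proved this for a non-convex model. Nakkiran (2020) showed that a version of it already occurs in two-dimensional linear regression.

The convex version is much weaker than the effect it is meant to explain. The two runs stop at train loss $\varepsilon$, with test losses of about $0.75\varepsilon$ and $1.5\varepsilon$, so the worse run can catch up by training a little longer. For least squares this is unavoidable, since every schedule that converges from zero reaches the same minimum-norm solution. One could therefore suspect that convexity allows only transient effects on selected distributions.

We show that the effect can be permanent and as large as possible, and that annealing can come with a guarantee for a whole classical learning problem. The problem is learning a halfspace when each label is flipped with an unknown probability $p<1/2$. Every classifier then has test error between $p$ and $1-p$. We compare two optimizers on the same convex loss, from the same initialization:

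- **(A)** Gradient descent with small learning rates, or gradient flow.
- **(B)** Gradient descent that anneals from a large learning rate to a small one, repeats this cycle, and then keeps the small rate.

Both drive the train loss to zero. The test error of (B) tends to $p$ on every distribution with a density and a finite fourth moment. On some of these distributions, the test error of (A) is close to $1-p$ throughout training.

**Our Contribution.** To our knowledge, this is the first theorem in which the learning rate schedule alone makes an inconsistent convex learner consistent. It also identifies a mechanism with no quadratic counterpart. Large steps move the iterate to a scale at which label noise acts only as weight decay. The memorization accumulated at that scale then fixes the classifier for the rest of training.

**Organization.** Section 2 presents the problem, the mechanism and the theorems. Section 3 discusses their relation to deep learning. Appendix A contains the proofs.

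### 1.1 Related Work

The closest works extend Nakkiran's example. Wu et al. (2021) treat SGD in overparameterized linear regression. Beugnot et al. (2022) treat kernel methods, where the gain at equal train loss is governed by a ratio of condition numbers. Both rely on early stopping. Ranade and Sahai (2026) show that large-step SGD can generalize in a spiked regression model, at the price of a large train error. In separable logistic regression, large constant steps leave the limiting max-margin direction unchanged (Wu et al., 2023), although they can create a transient bias (Tarmoun et al., 2026). Our separation holds at zero train loss and against every stopping time of (A).

Long and Servedio (2010) proved that, for every positive noise rate and every convex potential (including the squared hinge), the minimizing linear classifier can be no better than a coin; see also Mansour et al. (2022). Whitening does not change the predictions of that minimizer. Our hard distribution adapts their construction.

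Halfspaces with this noise can be learned by purpose-built algorithms and corrected losses (Bylander, 1994; Blum et al., 1998; Natarajan et al., 2013). We do not improve their rates. We show that the schedule can do their job with the loss unchanged.

Several ingredients come from elsewhere. Splitting a noisy loss into a clean part and a label-independent part is standard (see van Rooyen et al., 2015). Our large-scale dynamics are a batch form of the modified perceptron of Blum et al. (1998). Ji et al. (2022) also use a homogeneous loss away from the origin to get past a lower bound for a surrogate, by changing the loss and restricting the domain. One step of Lemma 4 is the monotonicity argument for the generalized power method (Journée et al., 2010).

## 2 Convex Problem

**Data.** Let $x\in\mathbb R^d$. The label $y$ is $\operatorname{sign}\langle\beta^*,x\rangle$, flipped independently with probability $p\in(0,1/2)$. Call the distribution *admissible* if $\mathbb E\|x\|^4<\infty$ and every hyperplane through the origin has probability zero. The second condition holds whenever $x$ has a density, and it permits a constant coordinate. With $\Sigma=\mathbb E[xx^\top]$, define
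$$
\mu_4=\mathbb E\|\Sigma^{-1/2}x\|^4,\qquad
\omega(r)=\sup_{\|\theta\|=1}\Pr\big[|\langle\theta,\Sigma^{-1/2}x\rangle|\le r\big].
$$
By compactness of the sphere, $\omega(r)\to0$ as $r\to0$. Call an admissible distribution *$\nu$-regular* if $\nu\le p\le 1/2-\nu$ and $\omega(\nu)\le1/4$. Every admissible distribution is $\nu$-regular for all small enough $\nu>0$.

**Model.** To overparameterize the model, give each example an independent noise feature $\xi$, uniform on the standard basis of $\mathbb R^D$ with $D\ge n^3$. Given $n$ samples, whiten $x$ using $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$. The predictor and the train loss are
$$
f(x,\xi)=\langle w,\hat\Sigma^{-1/2}x\rangle+\langle v,\xi\rangle,\qquad
\mathcal L(w,v)=\frac1{2n}\sum_{i=1}^n\big(1-y_if(x_i,\xi_i)\big)_+^2 .
$$
Here $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The test error is $\operatorname{err}=\Pr[yf(x,\xi)\le0]$.

We run full-batch gradient descent from zero. The loss is convex, and it is $(1+1/n)$-smooth when the $\xi_i$ are distinct. Accordingly, we call learning rates in $(0,1]$ *small*.

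**Schedule.** An *annealing cycle* is the step decay
$$
\underbrace{H,\dots,H}_{K\text{ large steps}},\quad h\approx2,\quad\underbrace{\eta,\dots,\eta}_{N\text{ small steps}}.
$$
Write $\tau=N\eta$ and $t_k=k(K+1+N)$. Optimizer (B) runs $R$ cycles and then keeps the rate $\eta$.

**Mechanism.** Here is the informal picture. Suppose $\Sigma=I$, and put $q=1-2p$ and $z=x\operatorname{sign}\langle\beta^*,x\rangle$. Let $\beta$ be the weight vector on $x$. When $\|\beta\|$ is large, the constant $1$ in the loss is negligible, and the population loss becomes
$$
\mathcal L_0(\beta)=\tfrac12\mathbb E\big(y\langle\beta,x\rangle\big)_-^2=qF(\beta)+\tfrac p2\|\beta\|^2,
\qquad F(\beta):=\tfrac12\mathbb E\langle z,\beta\rangle_-^2. \tag{1}
$$
The function $F$ involves only clean labels, and vanishes at a nonzero $\beta$ only if $\beta$ is a perfect classifier. The noise has become weight decay. Since $F$ is homogeneous, the direction of $\beta$ moves under small steps as it would on clean data.

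The weight decay also shrinks $\beta$ out of this regime. Large steps restore its norm, but may reverse its sign. A step of size $2$ on $\mathcal L_0$ is the map
$$
\beta\mapsto q\,\mathbb E\big[z\,|\langle z,\beta\rangle|\big], \tag{2}
$$
which makes any nonzero $\beta$ positively correlated with $\beta^*$. So repeated cycles keep the iterates near a line $\mathbb R\theta$ with $F(\theta)\approx0$.

Meanwhile the noise features accumulate the residuals. Since the iterates stay near $\mathbb R\theta$, the amount memorized for example $i$ is nearly proportional to $|\langle\theta,x_i\rangle|$. When $\beta$ finally shrinks, memorization of this form fits the flipped labels without turning $\beta$.

| Optimizer | Distribution | Final train loss | Test error as $n\to\infty$ |
|---|---|---|---|
| (A) Small rate | a hard one in $\mathbb R^2$ | $0$ | arbitrarily close to $1-p$ |
| (B) Annealed | every admissible one | $0$ | $p$ |

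The following statements make this precise.

**Theorem 1.** *For every $\nu\in(0,1/4]$ and $K\ge1$ there is $\tau_0$, and for every $\tau\ge\tau_0$ there are $H_0$ and $C$, with the following property. Take any $\nu$-regular distribution, and any schedule with*
$$H\ge H_0,\qquad |h-2|\le\nu^3/2,\qquad \eta\in(0,1],\qquad N\eta=\tau.$$
*Let $n\ge3$ and $\delta\in(0,1)$, and suppose that*
$$
\zeta:=\log^2 n\left(\frac1{\sqrt R}+\Big(\frac{d\mu_4\log n}{\delta n}\Big)^{1/8}\right)\le\frac1C .
$$
*Then with probability at least $1-\delta-1/n$ over the sample:*

1. *The train loss exceeds $1/2$ at times $1\le t\le t_R$, and tends to $0$ as $t\to\infty$.*
2. *At every time $t\ge t_R$,*
$$\operatorname{err}\le p+\omega(\zeta^{2/3})+C\zeta^{2/3}.$$

In particular, the bound holds when training stops at any train loss threshold $\varepsilon\in(0,1/2)$. If $\omega(r)=O(r)$, the sample size needed for a given excess error is polynomial in its inverse and in $d\mu_4$, for fixed $\nu$. The schedule can also be chosen with no knowledge of the distribution.

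**Corollary 2.** *Each of the following exists, depends only on $n$, and has test error tending to $p$ in probability on every admissible distribution.*

1. *A cyclic annealing schedule, stopped at an arbitrary train loss threshold $\varepsilon_n\in(0,1/2)$.*
2. *A non-increasing schedule (a single cycle), stopped at its last step.*

Small learning rates have no such guarantee.

**Theorem 3.** *For every $p\in(0,1/2)$ and $p'\in(p,1-p)$, there is an admissible distribution on $\mathbb R^2$ with noise rate $p$, bounded support and bounded density, for which the following holds with probability tending to $1$ as $n\to\infty$. For every sequence of learning rates in $(0,1]$ and every time $t\ge1$,*
$$|\operatorname{err}-p'|\le n^{-2}.$$
*The same holds for gradient flow at every $t>0$. For gradient flow and for constant small rates, the train loss tends to $0$.*

## 3 Discussion

**Similarities.** The problem reproduces several observations from deep learning.

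- Both runs interpolate noisy labels, and the schedule selects among global minimizers with very different test errors.
- Stopping early does not rescue the small learning rate.
- The large rate need not be tuned to the curvature. Every sufficiently large value works.
- The schedule uses warm restarts (Loshchilov and Hutter, 2017), and each restart causes a spike in the loss. In neural networks, such spikes are associated with better generalization (Lewkowycz et al., 2020), and repeating them can help further (Zhu et al., 2023).

**Limitations.** Our $H_0$ is very large, and the train loss grows geometrically over the cycles before its final descent. The schedule is therefore not a practical recommendation. Identity (1) uses whitening, uniform label noise and the quadratic tail of the loss, so the proof does not cover cross-entropy. We do not treat stochastic gradients or constant rates above $1$. Finally, our guarantee at zero train loss uses restarts. We do not know whether a non-increasing schedule can achieve it.

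## A Formal Statements

Lemma 4 analyzes one cycle on $\mathcal L_0$. Lemma 5 transfers this to $R$ cycles on the train loss. Lemma 6 handles the final descent.

### A.1 Notation and Preliminaries

Constants $c,C>0$ may change from line to line, and depend only on $(\nu,K,\tau)$. In particular, they do not depend on $H$ or $\eta$. The notation $O(\cdot)$ hides such constants. Put
$$\alpha=\nu^3/2,\qquad\kappa=1/n,\qquad L=\log n.$$
The *direction* of $\beta\ne0$ is $\beta/\|\beta\|$. We write $\hat{\mathbb E}$ for the sample average, and $\|A\|_n^2=\frac1n\sum_iA_i^2$.

We use standard facts about a gradient step of size $\lambda$ on a convex $S$-smooth function. The step is $\max(1,\lambda S)$-Lipschitz. If $\lambda\le2/S$ it is non-expansive, so it increases neither the gradient norm nor the distance to any minimizer. If $\lambda<2/S$ and a minimizer exists, repeated steps drive the function to its minimum, as does gradient flow.

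**Dynamics.** Whitening makes all predictions invariant under invertible linear maps of $x$. So we assume $\Sigma=I$ and $\|\beta^*\|=1$. Let $s=yx$. Then $s=z$ with probability $1-p$ and $s=-z$ otherwise, independently of $z$. Also $\mathbb E[zz^\top]=I$ and $\langle z,\beta^*\rangle\ge0$.

The $\xi_i$ are distinct with probability at least $1-1/n$, and we work on this event. The minimum train loss is then $0$, and it is attained. Set $\beta=\hat\Sigma^{-1/2}w$ and $A_i=y_i\langle v,\xi_i\rangle$. A step of size $\lambda$ is
$$
\rho_i=(1-\langle s_i,\beta\rangle-A_i)_+,\qquad
\beta^+=\beta+\lambda\hat\Sigma^{-1}\hat{\mathbb E}[\rho s],\qquad
A^+=A+\lambda\kappa\rho. \tag{3}
$$
Thus $A\ge0$ at all times. We write $\eta_t$ for the rate used at time $t$.

A test example shares its noise feature with a train example with probability at most $n^{-2}$. So if $\beta$ has direction $\theta$, Markov's inequality gives, for every $r>0$,
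$$
\operatorname{err}\le p+\Pr[\langle z,\theta\rangle\le0]+n^{-2}\le p+\omega(r)+\frac{2F(\theta)}{r^2}+n^{-2}. \tag{4}
$$

**Sampling error.** Let $\mathcal H$ consist of all intersections of two sets, each of the form $\{\langle u,s\rangle\ge0\}$ or $\{\langle u,s\rangle<0\}$. Define
$$
\Delta=\max\Big(\|(\hat{\mathbb E}-\mathbb E)s\|,\ \sup_{E\in\mathcal H}\big\|(\hat{\mathbb E}-\mathbb E)[ss^\top\mathbf 1_E]\big\|\Big),\qquad
\gamma=R^{-1/2}+(\Delta+\kappa)^{1/4}.
$$
By Sauer's lemma, $\mathcal H$ cuts at most $4(n+1)^{2d}$ subsets from $n$ points. Symmetrization and the sub-Gaussian maximal inequality then bound the expected squared supremum of entry $(j,k)$ by $CdL\,\mathbb E[x_j^2x_k^2]/n$. Summing over entries gives $\mathbb E\Delta^2\le Cd\mu_4L/n$. Hence $L^2\gamma\le C\zeta$ with probability at least $1-\delta$.

Until Section A.3, we assume that $L^2\gamma$ is below a sufficiently small constant. This makes $\Delta$ and $\kappa$ small, and gives $R\ge L^4$.

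Since $\|\hat\Sigma-I\|\le\Delta\le1/2$, for all $u\in\mathbb R^d$ and $\rho\in\mathbb R^n$ we have
$$\|\langle s,u\rangle\|_n\le2\|u\|,\qquad\|\hat\Sigma^{-1}\hat{\mathbb E}[\rho s]\|\le2\|\rho\|_n,\qquad\|\hat\Sigma^{-1}-I\|\le2\Delta.$$
Let $\bar A(s)=a\langle s,\theta\rangle_-+b\langle s,\theta\rangle_+$, where $a,b\ge0$ and $\|\theta\|=1$. Then at every state $(\beta,A)$,
$$
\Big\|\hat\Sigma^{-1}\hat{\mathbb E}[\rho s]-\mathbb E\big[s\,(\langle s,\beta\rangle+\bar A(s))_-\big]\Big\|
\le2+2\|A-\bar A\|_n+6\Delta(\|\beta\|+a+b). \tag{5}
$$
Indeed, replacing $\rho$ by $(\langle s,\beta\rangle+\bar A)_-$ costs the first two terms. This function equals $-\langle s,\beta+b\theta\rangle$ on one set of $\mathcal H$, equals $-\langle s,\beta-a\theta\rangle$ on another, and vanishes elsewhere. So replacing $\hat{\mathbb E}$ by $\mathbb E$, and then $\hat\Sigma^{-1}$ by $I$, costs the last term.

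**Ideal steps.** Let $G(\beta)=\nabla F(\beta)=-\mathbb E[z\langle z,\beta\rangle_-]$. Both $F$ and $\mathcal L_0$ are convex and $1$-smooth, and $\sqrt{2F}$ is $1$-Lipschitz. Moreover,
$$
\langle G(\beta),\beta\rangle=2F(\beta),\qquad\|G(\beta)\|^2\le2F(\beta)\le\|\beta\|^2,\qquad\langle G(\beta),\beta^*\rangle\le0.
$$
From $F(\beta)+F(-\beta)=\|\beta\|^2/2$ we get (1), and also $G(-\beta)=G(\beta)-\beta$.

The *ideal step* of size $\lambda$ is the positively homogeneous map
$$T_\lambda(\beta)=\beta-\lambda\nabla\mathcal L_0(\beta)=(1-\lambda p)\beta-\lambda qG(\beta).$$
For $\lambda=2$ this is (2). For unit $\theta$ and $H\ge2/\nu$,
$$
\|T_H\theta\|\ge H\nu/2,\qquad\|T_\eta\theta\|\ge1-\eta(1-\nu),\qquad\alpha\le\langle T_h\theta,\beta^*\rangle\le\|T_h\theta\|\le1. \tag{6}
$$
The first two bounds follow from $\langle\nabla\mathcal L_0(\theta),\theta\rangle\in[p,1-p]$. For the third, $|\langle z,\theta\rangle|$ and $\langle z,\beta^*\rangle$ both exceed $\nu$ with probability at least $1/2$. So (2) gives $\langle T_2\theta,\beta^*\rangle\ge q\nu^2/2\ge2\alpha$. It also gives $\|T_2\theta\|\le q\le1-\alpha$. Finally, $\|T_h\theta-T_2\theta\|\le\alpha$.

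**Perturbed steps.** Call $\beta\mapsto\beta^+$ an *$\epsilon$-step* of size $\lambda\in\{H,h,\eta\}$ if $\|\beta^+-T_\lambda\beta\|\le\lambda\epsilon\|\beta\|$, where $\epsilon\le\alpha/6$. By (6), such a step multiplies the norm by at least $\ell_\lambda$, where
$$\ell_H=H\nu/4,\qquad\ell_h=\alpha/2,\qquad\ell_\eta=(\nu/2)^\eta.$$
If two vectors each take an $\epsilon$-step, the distance $\mathrm{dev}$ between their directions satisfies
$$\mathrm{dev}^+\le\big(\max(1,\lambda)\,\mathrm{dev}+2\lambda\epsilon\big)/\ell_\lambda. \tag{7}$$
For unit $\theta$ and every real $r$, the vector $T_\lambda(r\theta)$ is within $\lambda|r|\|G(\theta)\|$ of the line $\mathbb R\theta$. Apply this to the projection of $\beta$ on that line. The angle $\varphi$ between $\beta$ and the line then satisfies
$$\sin\varphi^+\le\big(\max(1,\lambda)\sin\varphi+\lambda\|G(\theta)\|+\lambda\epsilon\big)/\ell_\lambda. \tag{8}$$
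Since $H/\ell_H=4/\nu$, iterating (7) or (8) over a cycle costs a constant independent of $H$ and $\eta$. Over the first $K+1$ steps, the constant is also independent of $\tau$.

### A.2 Main Lemmas

Large steps can increase $F$ at the current direction. The first lemma pays for this increase with the progress made at the end of the previous cycle.

**Lemma 4 (One ideal cycle).** *There are $\Lambda$ and $\tau_0$, depending only on $(\nu,K)$, such that the following holds for $\tau\ge\tau_0$ and $H\ge2/\nu$. Let $P(\theta)$ be the direction reached by an ideal cycle from the unit vector $\theta$, and let $\Phi=F+\Lambda\|G\|^2$.*

1. *$\langle P(\theta),\beta^*\rangle\ge\alpha$ and $F(P(\theta))\le1/(\alpha^2\nu\tau)$. This part holds for any number of large steps, including zero.*
2. *If $\langle\theta,\beta^*\rangle\ge0$, then*
$$\Phi(P(\theta))\le\Phi(\theta)-\frac{\Phi(\theta)^2}{4(\Lambda+1)^2}.$$

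*Proof.* Let $\theta_0$ be the direction after the step of size $h$, and $\theta_j$ the direction $j$ small steps later. Put $f_j=F(\theta_j)$ and $g_j=\|G(\theta_j)\|$.

**Small steps.** The vector $\theta_{j+1}$ is the direction of
$$u=\theta_j-\sigma G(\theta_j),\qquad\sigma=\frac{\eta q}{1-\eta p}\in[\eta q,1].$$
We have $\|u\|\le1$ and $\langle u,\beta^*\rangle\ge\langle\theta_j,\beta^*\rangle$. So by (6), $\langle\theta_j,\beta^*\rangle\ge\alpha$ for all $j$.

Write $G(\theta_j)=2f_j\theta_j+G_\perp$ and $\alpha_j=\langle\theta_j,\beta^*\rangle$. The inequality $\langle G(\theta_j),\beta^*\rangle\le0$ gives $2f_j\alpha_j\le\|G_\perp\|(1-\alpha_j^2)^{1/2}$. Squaring yields $\|G_\perp\|\ge\alpha g_j$.

The function $\|\beta\|^2/2-\sigma F(\beta)$ is convex and has gradient $u$ at $\theta_j$. Therefore
$$
\sigma(f_j-f_{j+1})\ge\|u\|-\langle u,\theta_j\rangle=\frac{\sigma^2\|G_\perp\|^2}{\|u\|+\langle u,\theta_j\rangle},
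$$
and so
$$f_{j+1}\le f_j-\sigma\alpha^2g_j^2/2. \tag{9}$$
Since $g_j\ge2f_j$, this implies $f_j\le1/(2\sigma\alpha^2j)$ for $j\ge1$. Part 1 follows.

**Large steps.** Suppose $\langle\theta,\beta^*\rangle\ge0$. By (8), the sine of the angle between $\theta_0$ and $\theta$ is at most $C_1\|G(\theta)\|$, where $C_1=C_1(\nu,K)$. This sine equals $\|\theta_0-\theta\|\|\theta_0+\theta\|/2$, and $\|\theta_0+\theta\|\ge\alpha$. Hence $\|\theta_0-\theta\|\le2C_1\|G(\theta)\|/\alpha$. By smoothness,
$$f_0\le\Phi(\theta)\qquad\text{for }\Lambda:=2C_1/\alpha+2C_1^2/\alpha^2.$$

**Combining the two.** Take $\tau_0=24(\Lambda+1)/(\alpha^4\nu)$, and let $N'=\lfloor\alpha^2N/3\rfloor\ge\alpha^2N/6$. Since $\|G(u)\|\le g_j$ and $\|u\|\ge1-2\sigma f_j$, we have $(1-2\sigma f_j)g_{j+1}\le g_j$.

Over the indices $N-N'\le j<N$, the terms $2\sigma f_j\le1/(\alpha^2j)$ sum to at most $1/2$. So $g_j\ge g_N/2$ for these indices. Summing (9) gives
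$$f_0-f_N\ge N'\sigma\alpha^2g_N^2/8\ge(\Lambda+1)g_N^2.$$
Thus $\Phi(\theta_N)\le\Phi(\theta)-g_N^2$.

On the unit sphere, $\Phi\le(\Lambda+1)\|G\|\le\Lambda+1$. So either $\Phi(\theta_N)\le\Phi(\theta)/2$, or $g_N\ge\Phi(\theta)/(2\Lambda+2)$. Each case gives part 2. ∎

**Lemma 5 (The cycles on the train loss).** *Let $\tau\ge\tau_0$ and let $H\ge H_0$, with $H_0$ large enough. Then the train loss exceeds $1/2$ for $1\le t\le t_R$. Write $\beta_{t_R}=M\theta$ with $M=\|\beta_{t_R}\|$, and let $\mathcal T=\{t<t_R:\langle\beta_t,\theta\rangle>0\}$. Then*
$$M\ge2^R,\qquad F(\theta)\le C\gamma^2,\qquad\sum_{t<t_R}\eta_t\|A_t\|_n\le C\kappa M.$$
*Moreover, there are $a_0,b\in[0,C\kappa M]$ such that*
$$
\big\|A_{t_R}-a_0\langle s,\theta\rangle_--b\langle s,\theta\rangle_+\big\|_n\le C\gamma\kappa M,\qquad
\Big\|\kappa\sum_{t\in\mathcal T}\eta_t\beta_t-a_0\theta\Big\|\le C\gamma\kappa M.
$$

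*Proof.* Say that time $t$ is in cycle $k$ if $t_{k-1}\le t<t_k$.

**Norm.** We have $\beta_1=H\hat\Sigma^{-1}\hat{\mathbb E}s$ and $\langle\mathbb Es,\beta^*\rangle\ge3\nu^2/2$, so $\|\beta_1\|\ge H\nu^2$. For $t\ge1$, (5) with $a=b=0$ gives
$$\|\beta_{t+1}-T_{\eta_t}\beta_t\|\le\eta_t\epsilon_t\|\beta_t\|,\qquad\epsilon_t:=6\Delta+\frac{2+2\|A_t\|_n}{\|\beta_t\|}.$$
We show by induction that $\epsilon_t\le\alpha/6$ for $1\le t\le t_R$. Choose $H_0$ so that $\ell_H\ell_h(\nu/2)^\tau\ge2$. Suppose the claim holds before time $t$, which is in cycle $k$.

Each complete cycle after the first at least doubles the norm, and a part of a cycle loses at most a constant factor. So $\|\beta_t\|\ge c2^{k-j}\|\beta_{t'}\|$ whenever $1\le t'\le t$ and $t'$ is in cycle $j$. A large step also satisfies $H\|\beta_{t'}\|\le(4/\nu)\|\beta_{t'+1}\|$. Hence
$$
\|\beta_t\|\ge cH2^k,\qquad
\sum_{t'<t,\ t'\text{ in cycle }j}\eta_{t'}\|\beta_{t'}\|\le C2^{j-k}\|\beta_t\|. \tag{10}
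$$
For large $H_0$ and $t'\ge1$, we have $\|\rho_{t'}\|_n\le1+2\|\beta_{t'}\|\le3\|\beta_{t'}\|$. The initial step adds $\kappa H$ to each $A_i$. So (3) and (10) give
$$
\|A_t\|_n\le C\kappa\|\beta_t\|,\qquad\epsilon_t\le C(\Delta+\kappa+2^{-k}/H). \tag{11}
$$
For large $H_0$, this closes the induction and gives $M\ge2^R$. It also proves the claim about the train loss, because
$$\|\rho_t\|_n\ge\|\langle s,\beta_t\rangle_-\|_n-\|A_t\|_n\ge(\sqrt{\nu-\Delta}-C\kappa)\|\beta_t\|>1.$$
The bound on $\sum_t\eta_t\|A_t\|_n$ follows from (10) and (11).

**Direction.** Let $\theta^{(k)}$ be the direction of $\beta_{t_k}$. By (7) and (11), for $k\ge2$,
$$\|\theta^{(k)}-P(\theta^{(k-1)})\|\le C(\Delta+\kappa+2^{-k}/H).$$
For $k=1$, the same bound holds against the ideal trajectory started at $\beta_1$. So part 1 of Lemma 4 gives $\langle\theta^{(k)},\beta^*\rangle\ge0$ for all $1\le k\le R$, and
$$F(\theta^{(1)})\le\frac1{\alpha^2\nu\tau}+C(\Delta+\kappa+1/H). \tag{12}$$
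The function $\Phi$ is Lipschitz on the sphere. By part 2, the values $\Phi_k=\Phi(\theta^{(k)})$ satisfy
$$\Phi_{k+1}\le\Phi_k-c_0\Phi_k^2+C(\Delta+\kappa+2^{-k}),\qquad c_0=\frac1{4(\Lambda+1)^2}.$$

We claim that $\Phi_k\le\bar\Phi_k:=C'(1/k+\sqrt{\Delta+\kappa})$ for a large constant $C'\ge\Lambda+1$. The induction step is trivial if $\bar\Phi_{k+1}\ge\Lambda+1$. Otherwise $\bar\Phi_k\le2(\Lambda+1)$, and $r\mapsto r-c_0r^2$ is increasing up to that value. Thus
$$\Phi_{k+1}\le\bar\Phi_k-c_0C'^2(k^{-2}+\Delta+\kappa)+C(\Delta+\kappa+2^{-k})\le\bar\Phi_{k+1}.$$
Consequently $\|G(\theta^{(k)})\|^2\le2F(\theta^{(k)})\le C\gamma^2$ for $R/4\le k\le R$.

**Memorization.** Let $R/2<k\le R$. By (8), every iterate from time $t_{k-1}$ to time $t_k$ makes an angle of at most $C\gamma$ with the line $\mathbb R\theta^{(k-1)}$. By the triangle inequality, its angle with $\mathbb R\theta$ is at most $C(R-k+1)\gamma$. Now (10) gives
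$$
\sum_{t<t_R}\eta_t\operatorname{dist}(\beta_t,\mathbb R\theta)
\le CM\Big(2^{-R/2}+\gamma\sum_{k\le R}(R-k+1)2^{k-R}\Big)\le C\gamma M. \tag{13}
$$
Define
$$a_0=\kappa\sum_{t<t_R}\eta_t\langle\beta_t,\theta\rangle_+,\qquad b=\kappa\sum_{t<t_R}\eta_t\langle\beta_t,\theta\rangle_-.$$
Both are at most $C\kappa M$ by (10). The bound for the sum over $\mathcal T$ follows from (13).

Finally,
$$
\big\|\rho_t-\langle\beta_t,\theta\rangle_+\langle s,\theta\rangle_--\langle\beta_t,\theta\rangle_-\langle s,\theta\rangle_+\big\|_n
\le1+\|A_t\|_n+2\operatorname{dist}(\beta_t,\mathbb R\theta).
$$
Multiply by $\kappa\eta_t$ and sum over $t<t_R$. Since $\sum_{t<t_R}\eta_t\le CRH\le CR2^{-R}M\le C\gamma M$, this gives the bound for $A_{t_R}$. ∎

In the final descent, $\beta$ shrinks from size $M$ to size $M/n$. The errors must shrink along with it, which non-expansiveness alone does not ensure.

**Lemma 6 (Descent to zero train loss).** *In the setting of Lemma 5, the direction of $\beta_t$ is within $CL^2\gamma$ of $\theta$ for every $t\ge t_R$.*

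*Proof.* Since $M\ge2^R$ and $R\ge L^4$, we have $\gamma\kappa M\ge n$.

**A reference trajectory.** Start from $r_0=M$ and $a_0$, and set
$$r_{j+1}=r_j-\eta p(r_j-a_j),\qquad a_{j+1}=a_j+\eta\kappa(r_j-a_j).$$
Put $U_j=r_j-a_j$ and $V_j=r_j+b$. Then $U_j=(M-a_0)(1-\eta(p+\kappa))^j>0$, and $\kappa r_j+pa_j$ is constant. So $r_j$ decreases and $a_j$ increases to a common limit in $[\kappa M,C\kappa M]$. For $J=\lceil2L/(\eta p)\rceil$,
$$
\eta J\le CL,\qquad U_J\le\kappa^2M,\qquad\sum_{j<J}\eta V_j\le CM,\qquad\kappa M\le r_j\le V_j\le Cr_j. \tag{14}
$$
Let $\bar A_j(s)=a_j\langle s,\theta\rangle_-+b\langle s,\theta\rangle_+$, and define the errors
$$u_j=\beta_{t_R+j}-r_j\theta,\qquad W_j=\|A_{t_R+j}-\bar A_j\|_n,\qquad W=1+\max_{j\le J}W_j.$$
Initially $u_0=0$ and $W_0\le C\gamma\kappa M$.

**Contraction.** Fix $j<J$ and omit it from $U_j,V_j$. Write $e=\langle z,u_j\rangle$, $m=\langle z,\theta\rangle_+$ and $m'=\langle z,\theta\rangle_-$. Then
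$$
\langle s,\beta_{t_R+j}\rangle+\bar A_j(s)=
\begin{cases}e+Vm-Um'&\text{if }s=z,\\-e-Um+Vm'&\text{if }s=-z.\end{cases}
$$
Since $\mathbb Em'^2=2F(\theta)\le C\gamma^2$, dropping $m'$ changes the expectation in (5) by $O(\gamma V)$. Likewise $\theta=\mathbb E[zm]+O(\gamma)$. So (3) and (5) give
$$u_{j+1}=u_j-\eta\,\mathbb E[z\psi]+\eta\,O\big(W+\gamma V+\Delta\|u_j\|\big),$$
where
$$\psi=-(1-p)(e+Vm)_-+p(e+Um)_+-pUm.$$

Pointwise, $\psi=\chi e$ for some $\chi\in[pU/V,1]$:

- If $e\ge-Um$, then $\chi=p$.
- If $-Vm\le e<-Um$, then $\chi=pUm/|e|\in[pU/V,p]$.
- If $e<-Vm$, then $-\psi=(1-p)(|e|-Vm)+(pU/V)Vm$. So $\chi$ is a convex combination of $1-p$ and $pU/V$.

Thus $\mathbb E[z\psi]=\mathbb E[\chi zz^\top]u_j$, and this symmetric matrix has spectrum in $[pU/V,1]$. Since $\eta\le1$ and $1-\eta pU_j/V_j=V_{j+1}/V_j$,
$$\|u_{j+1}\|\le\frac{V_{j+1}}{V_j}\|u_j\|+C\eta\big(W+\gamma V_j+\Delta\|u_j\|\big).$$
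Divide by $V_{j+1}\ge V_j/2$ and iterate. The $V_j$ decrease and $\eta J\Delta\le C$, so
$$\|u_j\|\le CL(\gamma V_j+W)\qquad(j\le J). \tag{15}$$

We next bound $W$. The reference residual is $(r_j\langle s,\theta\rangle+\bar A_j)_-=U_j\langle s,\theta\rangle_-$, and $\bar A_{j+1}-\bar A_j$ is $\eta\kappa$ times this. Hence $W_{j+1}\le W_j+\eta\kappa(W+2\|u_j\|)$. Summing, with (14) and (15), gives
$$W\le CL\gamma\kappa M+C\kappa L^2W.$$
As $\kappa L^2$ is small, $W\le CL\gamma\kappa M$. Substituting into (15),
$$\|u_j\|\le CL^2\gamma\,r_j\qquad(j\le J). \tag{16}$$
This proves the lemma up to time $t^*=t_R+J$.

**A nearby global minimizer.** To control all later times, we construct an exact minimizer from the trajectory. Let $\mathcal T'=\mathcal T\cup\{t_R,\dots,t^*-1\}$, and set
$$\bar\beta=\kappa\sum_{t\in\mathcal T'}\eta_t\beta_t,\qquad B=\kappa\sum_{t<t^*}\eta_tA_t.$$
We always have $\rho_{t,i}\ge0$, $A_{t,i}\ge0$ and $\rho_{t,i}\ge-\langle s_i,\beta_t\rangle-A_{t,i}$. So for every $i$,
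$$A_{t^*,i}=\kappa\sum_{t<t^*}\eta_t\rho_{t,i}\ge-\langle s_i,\bar\beta\rangle-B_i.$$
Therefore $(\bar\beta,\ A_{t^*}+B+\mathbf 1)$ has zero train loss.

This point is close to the iterate at time $t^*$. First,
$$\kappa\sum_{j<J}\eta r_j=a_J-a_0+\kappa\sum_{j<J}\eta a_j=r_J-a_0+O(L\kappa^2M).$$
With Lemma 5, (14) and (16), this shows that both $\bar\beta$ and $\beta_{t^*}$ equal $r_J\theta+O(L^2\gamma\kappa M)$.

Second, $\|A_t\|_n\le C\kappa M$ for $t_R\le t\le t^*$. Together with Lemma 5, this gives $\|B\|_n\le CL\kappa^2M$. The Euclidean norm of $B+\mathbf 1$ is thus at most
$$\sqrt n\,(CL\kappa^2M+1)\le CL\gamma\kappa M.$$

The Euclidean distance in the trained parameters $(w,v)$ is within a constant factor of that in $(\beta,A)$. Small steps never increase the former distance to a minimizer. Hence $\|\beta_t-r_J\theta\|\le CL^2\gamma\kappa M$ for all $t\ge t^*$. Since $r_J\ge\kappa M$, the lemma follows. ∎

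### A.3 Proof of Theorem 1 and Corollary 2

*Proof of Theorem 1.* With probability at least $1-\delta-1/n$, the $\xi_i$ are distinct and $L^2\gamma\le C\zeta$. If the constant in the theorem is large enough, Lemmas 5 and 6 then apply.

Part 1 follows from Lemma 5 and the convergence of gradient descent at the rate $\eta<2/(1+\kappa)$.

For part 2, recall that $\sqrt{2F}$ is $1$-Lipschitz. By Lemmas 5 and 6, the direction of $\beta_t$ has $F\le C\zeta^2$ for all $t\ge t_R$. Apply (4) with $r=\zeta^{2/3}$. ∎

*Proof of Corollary 2.* For each integer $j\ge4$, take $\nu=1/j$, $K=1$, $h=2$, $\eta=1$, and an integer $\tau\ge\max(\tau_0,\ j/(\alpha^2\nu))$. Let $C_j$ bound the resulting constants in Theorem 1 and (12). Choose $j=j(n)\to\infty$ slowly enough that $C_j\le\log n$ for large $n$. Set $R=n$, $H=\max(H_0,n)$ and $\delta=n^{-1/2}$.

A fixed admissible distribution is $(1/j)$-regular for large $n$, and $\zeta=O(n^{-1/17})$, with a constant depending on the distribution. So Theorem 1 gives part 1.

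For part 2, stop the same schedule at time $t_1$. By (12), $F(\theta^{(1)})\to0$ in probability. Apply (4) with $r$ fixed, and then let $r\to0$. ∎

### A.4 Proof of Theorem 3

The idea is to keep every residual positive. Gradient descent then never leaves the least-squares direction.

**The distribution.** Choose $\varepsilon\in(0,1/2)$ with $p+q(1-2\varepsilon)=p'$. Let $z$ be one of the points
$$(0,-1),\qquad(0,2/\varepsilon),\qquad(1,0),$$
with probabilities $1-2\varepsilon,\ \varepsilon,\ \varepsilon$, plus an independent vector uniform on $(0,\iota)^2$. Let $x=\pm z$ with a fair sign, and let $\beta^*=(1,0)$. We work in these coordinates, in which (3) is still valid.

In the limit $\iota\to0$,
$$
\Sigma=\operatorname{diag}(\varepsilon,\ 1-2\varepsilon+4/\varepsilon),\qquad
\mathbb Ez=(\varepsilon,\ 1+2\varepsilon),\qquad
\Sigma^{-1}\mathbb Ez=(1,c_*),
$$
where $0<c_*<\varepsilon/2$. The population least-squares solution is $\beta^\circ=\Sigma^{-1}\mathbb Es=q\Sigma^{-1}\mathbb Ez$. Its inner products with the three points are $-qc_*$, $2qc_*/\varepsilon$ and $q$.

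Fix $\iota>0$ small. Then $\langle z,\beta^\circ\rangle$ lies in $(-1,0)$ on the first closed square, and in $(0,1)$ on the other two.

By the law of large numbers, $\hat\beta=\hat\Sigma^{-1}\hat{\mathbb E}s$ tends to $\beta^\circ$. So with probability tending to $1$, the $\xi_i$ are distinct, $\langle z,\hat\beta\rangle$ has the same signs as $\langle z,\beta^\circ\rangle$, and $(1+2\kappa)|\langle z,\hat\beta\rangle|<1$ on the whole support. On this event, $\operatorname{sign}\langle\hat\beta,x\rangle$ has test error exactly $p+q(1-2\varepsilon)=p'$.

**The trajectory.** Put $m_i=\langle s_i,\hat\beta\rangle$, and
$$\pi_t=\prod_{t'<t}(1-\eta_{t'}\kappa),\qquad\phi_t=\prod_{t'<t}\big(1-\eta_{t'}(1+\kappa)\big).$$
We claim that for all $t$,
$$
\beta_t=\frac{1-\phi_t}{1+\kappa}\,\hat\beta,\qquad
1-\langle s_i,\beta_t\rangle-A_{t,i}=\pi_t(1-m_i)+\phi_tm_i>0.
$$

For positivity, note that each factor of $\phi_t/\pi_t$ lies in $[-2\kappa,1]$, and so does their product. The last expression equals $\pi_t\big(1-(1-\phi_t/\pi_t)m_i\big)$, which is therefore positive.

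The identities hold at $t=0$. Suppose they hold at time $t$. The normal equations $\hat{\mathbb E}[(1-m)s]=0$ give $\hat\Sigma^{-1}\hat{\mathbb E}[\rho_ts]=\phi_t\hat\beta$. Substituting into (3) gives the identities at time $t+1$.

For $t\ge1$ we have $|\phi_t|<1$, so $\beta_t$ is a positive multiple of $\hat\beta$. The noise features change the test error by at most $n^{-2}$, so $|\operatorname{err}-p'|\le n^{-2}$.

For gradient flow, the same formulas hold with $\pi_t=e^{-\kappa t}$ and $\phi_t=e^{-(1+\kappa)t}$. For gradient flow and for constant small rates, both quantities tend to $0$, and so does the train loss. ∎
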